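# Robustness Implies Differential Privacy Exactly in the Separable Spaces That Can Be Binned

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork and Lei made several robust estimators differentially private by cutting the parameter space into bins, testing privately that the estimate is hard to push out of its bin, and shifting the bins when the test fails. They suggested that robust estimators are, in general, good raw material for private ones. We determine the separable metric spaces in which this always works.

Call a space *binnable* if, for every $\Delta>0$, there is a $\rho>0$ such that each finite subset has a random partition into bins of diameter at most $\Delta$ that leaves any given ball of radius $\rho$ uncut with probability at least $1/2$.

We prove a dichotomy. In a binnable space, one Propose-Test-Release algorithm releases, to any desired accuracy, every statistic that moves sufficiently little when $O(\varepsilon^{-1}\log(1/\delta))$ rows are changed. Every parameter with a uniformly consistent estimator then has a private one. In any other separable space there is a parameter that has a uniformly consistent estimator, but that no $(\varepsilon,1/(4n))$-private algorithm estimates to a certain fixed accuracy, whatever the value of $\varepsilon$ and the sample size $n$.

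Similarly, the conversion loses only a constant factor in accuracy, uniformly over scales and problems, exactly when the space has padded decompositions. The results are information-theoretic.

## 1 Introduction and Background

### 1.1 Robustness and Privacy

A differentially private algorithm [14] has nearly the same output distribution on any two databases that differ in one row. A robust estimator has nearly the same value on a typical database and on all small corruptions of it. Dwork and Lei [13] asked whether the second property can be turned into the first. They succeeded for scale, location and regression, and needed no advance bound on the parameter.

Their parameters are vectors of fixed dimension. Statisticians also estimate covariance structures, trees, functions and distributions, and here the known answers point in different directions. Every class of distributions that is learnable in total variation is privately learnable [1]. Yet distribution functions in the supremum norm cannot be estimated privately over an infinite domain [10], and neither can bounded means in Hilbert space [11]. Both are easy to estimate without privacy.

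We ask which property of the parameter space decides the matter.

### 1.2 From Shifted Bins to Random Bins

The Propose-Test-Release (PTR) algorithms of [13] rely on one geometric fact. The line has two partitions into intervals such that every point lies well inside an interval of at least one of them. An estimate that is robust and lies well inside its bin can leave the bin only if many rows change. This can be checked privately.

The same plan works with a random partition, provided that each point has a fair chance of lying well inside its bin. Such partitions are known in metric geometry as padded decompositions [6, 21, 23].

Bins look like a convenience of this particular method. A general private algorithm sees the whole database and may use it in ways unrelated to any partition of the parameter space. We show that bins are nevertheless necessary: from private algorithms of any kind we construct them.

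### 1.3 Our Results

Let $\Theta$ be a separable metric space. Theorem 5 shows that the following are equivalent.

- $\Theta$ is binnable.
- PTR releases every sufficiently robust $\Theta$-valued statistic. The number of changed rows that the statistic must tolerate is $O(\varepsilon^{-1}\log(1/\delta))$, regardless of $\Theta$ and of the size of the database.
- Every sufficiently robust statistic can be released by *some* algorithm with *some* nontrivial privacy guarantee, under a robustness requirement that does not depend on the size of the database.
- Every $\Theta$-valued parameter that is uniformly consistently estimable from i.i.d. data is also privately estimable.
- $\Theta$ indexes some statistical model that is uniformly continuous in total variation and in which the index is uniformly consistently estimable.

Thus PTR with random bins is complete: if any method handles all problems in $\Theta$, then this one does. The last condition shows that learnable classes of distributions are, up to a uniform change of metric, the *only* separable spaces in which every estimable parameter is privately estimable.

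Theorem 6 is the analogue for rates. Privacy costs a constant factor in accuracy at all scales if and only if the padding constant $\mathrm{pad}(\Theta)$ is finite. There is also a quantitative converse. Suppose a method loses a factor $C$ in accuracy and needs tolerance to $k$ changed rows, with $\varepsilon\le1$ and $\delta\le\varepsilon/10$. Then $1+C\varepsilon k=\Omega(\sqrt{\mathrm{pad}(\Theta)})$, while PTR achieves $C\varepsilon k=O(\mathrm{pad}(\Theta)\log(1/\delta))$.

The criterion is neither finite dimension nor a local property. We give an infinite-dimensional space in which random bins work and no finite list of fixed partitions does. We also give a space in which every unit ball is a tree, and in which private estimation can fail unless a range is known in advance.

The main work is in the converse directions, and has three steps.

1. Privacy forces the output distributions on certain pairs of inputs to overlap.
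2. Running the private algorithm along a random walk turns this overlap, however small, into a random partition that rarely separates a given pair of close points.
3. A majority vote between two such partitions, at different scales, protects whole balls.

### 1.4 Related Work

Asi, Ullman and Zakynthinou [5] and Hopkins, Kamath, Majid and Narayanan [18] give general conversions from robust to private estimators, at a cost governed by dimension or volume. Locally small covers give another sufficient condition [2]. For recent work on private evaluation of vector-valued functions, see [3]. These results do not give a necessary condition on the space.

The closest recent result is that of Afzali et al. [1] on learnable classes of distributions, which followed a counterexample at a single fixed accuracy [9]. Its separable case also follows from Theorem 5 (Example 19), and we claim no novelty for that case. For binary classification, private learnability is characterized by the Littlestone dimension [4]. For statistical tasks with finitely many outputs, privacy is equivalent to replicability [8]. The latter is an equivalence between two kinds of algorithm, whereas our condition mentions only the metric.

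Several ingredients are borrowed.

- The algorithm of Section 5 combines the test of [13], in the form used in [29], with the exponential mechanism [24]. Random partitions were used for private location in [28]. The block construction comes from [19, 27].
- The passage from a localized vector to a sparse cut in Section 6 is Cheeger's argument. Related arguments appear in work on metric sparsification [12], a relative of Yu's Property A [30].
- The majority vote is a geometric form of the reductions from replicability to privacy in [8, 17].
- Section 7 uses quotients of the cube by a code, as in [20], and averages over fibers, as in [7].
- Lemma 18 is a version of the interior point lower bound of [10]. We prove it by the Ramsey method of [4], so as to allow every $\varepsilon$.

## 2 Definitions

Throughout, $(\Theta,d)$ is a separable metric space. A database is an element of $X^n$ for some set $X$ of possible rows. Two databases are *adjacent* if they differ in one row. A mechanism may output $\perp$ ("No Reply"), which is at infinite distance from every point.

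**Definition 1.** A mechanism $\mathcal K$ is *$(\varepsilon,\delta)$-differentially private* if, for all adjacent $D,D'$ and all events $S$,
$$P(\mathcal K(D)\in S)\le e^{\varepsilon}P(\mathcal K(D')\in S)+\delta .$$

**Definition 2.** Let $T:X^n\to\Theta$ be a statistic. A database $D$ is *$(k,r)$-stable* if $d(T(D),T(D'))\le r$ for every $D'$ that differs from $D$ in at most $k$ rows. A mechanism is a *$(k,r,R,\beta)$-release* of $T$ if, on every $(k,r)$-stable $D$, its output is within $R$ of $T(D)$ with probability at least $1-\beta$. We call $T$ *binary* if $X=\{0,1\}$.

Accuracy is required only on stable databases. Privacy is required on all of them.

**Definition 3.** An *estimation problem* is a family $\mathcal F$ of distributions on a sample space, together with a map $\theta:\mathcal F\to\Theta$. An estimator on $n$ observations has *error $\alpha$* if, for every $F\in\mathcal F$, on $n$ independent draws from $F$ it is within $\alpha$ of $\theta(F)$ with probability at least $3/4$. The problem is *solvable* if for every $\alpha>0$ some estimator has error $\alpha$.

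Solvability is the usual uniform consistency.

**Definition 4.** A finite set $V\subseteq\Theta$ *has $(\rho,\Delta)$-bins* if it has a random partition into sets of diameter at most $\Delta$ with the following property. For each $x\in V$, with probability at least $1/2$, all points of $V$ within $\rho$ of $x$ lie in the bin of $x$. In that event we say, following [13], that $x$ is *well covered*.

The space $\Theta$ has $(\rho,\Delta)$-bins if all its finite subsets do. It is *binnable* if for every $\Delta>0$ it has $(\rho,\Delta)$-bins for some $\rho>0$. Its *padding constant* is
$$\mathrm{pad}(\Theta)=\inf\{C\ge1:\ \Theta\text{ has }(\rho,C\rho)\text{-bins for every }\rho>0\}.$$

## 3 Additional Notation

1. $B(x,r)$ is the closed ball, $[M]=\{1,\dots,M\}$, and TV is total variation distance.

2. For $\varepsilon>0$ and $\beta,\delta\in(0,1)$ we put
$$k_0=\Big\lceil \frac{10}{\varepsilon}\ln\frac{3}{\beta\delta}\Big\rceil .$$

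3. A finite set *has $(\rho,\Delta)$-cuts* if it has a random partition into sets of diameter at most $\Delta$ that separates each fixed pair at distance at most $\rho$ with probability at most $1/8$. The space $\Theta$ has $(\rho,\Delta)$-cuts if all its finite subsets do. Cuts protect one pair at a time, and bins protect a whole ball.

4. For $y\in V^M$ and $I=(i_1,\dots,i_n)\in[M]^n$, we write $y_I=(y_{i_1},\dots,y_{i_n})$. We write $I<J$ when $\max I<\min J$.

5. To *round to $V$* is to replace a point by a nearest point of the finite set $V$, leaving $\perp$ unchanged. A point within $R$ of $x\in V$ is within $2R$ of $x$ after rounding.

6. As in [13], we do not discuss the measurability of distance queries as functions of the database. The impossibility results use only finite or countable sample spaces.

## 4 The characterization

In both theorems, "every statistic" includes every database size $n$.

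**Theorem 5.** *For a separable metric space $\Theta$, the following are equivalent.*

*(a) $\Theta$ is binnable.*

*(b) For every $R>0$ there is an $r>0$ such that, for all $\varepsilon>0$ and $\beta,\delta\in(0,1)$, the PTR algorithm of Section 5 is an $(\varepsilon,\delta)$-private $(k_0,r,R,\beta)$-release of every statistic.*

*(c) For every $R>0$ there are $k\ge1$, $r>0$, $\varepsilon<\infty$, and $\beta,\delta$ with $\beta+\delta<1$, such that every binary statistic has an $(\varepsilon,\delta)$-private $(k,r,R,\beta)$-release.*

*(d) For every solvable problem and every $\alpha>0$ there is an $m$ with the following property. For all $\varepsilon\in(0,1]$ and $\beta,\delta\in(0,1)$, some $(\varepsilon,\delta)$-private estimator on $8k_0m$ observations is within $\alpha$ of $\theta(F)$ with probability at least $1-2\beta$, for every $F$.*

*(e) For every solvable problem on a countable sample space and every $\alpha>0$, there are $n$ and $\varepsilon<\infty$ such that some $(\varepsilon,1/(4n))$-private estimator on $n$ observations has error $\alpha$.*

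*(f) There is a family of distributions $(F_\theta)_{\theta\in\Theta}$ such that $\theta\mapsto F_\theta$ is uniformly continuous in total variation and the problem of estimating $\theta$ is solvable.*

**Theorem 6.** *Let $\Theta$ be a separable metric space.*

*(a) Suppose $\mathrm{pad}(\Theta)<\infty$, and let $r>0$. The PTR algorithm is an $(\varepsilon,\delta)$-private $(k_0,r,3\,\mathrm{pad}(\Theta)\,r,\beta)$-release of every statistic. If $\varepsilon\le1$, any estimator with error $r$ on $m$ observations yields an $(\varepsilon,\delta)$-private estimator on $8k_0m$ observations that is within $21\,\mathrm{pad}(\Theta)\,r$ of $\theta(F)$ with probability at least $1-2\beta$.*

*(b) Suppose there are constants $C,k,\varepsilon,\beta,\delta$, with $\beta+\delta<1$, such that for every $r>0$ every binary statistic has an $(\varepsilon,\delta)$-private $(k,r,Cr,\beta)$-release. Then $\mathrm{pad}(\Theta)<\infty$. If also $0<\varepsilon\le1$, $\delta\le\varepsilon/10$ and $\beta\le1/2$, then for an absolute constant $K$,*
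$$\mathrm{pad}(\Theta)\le K(1+C\varepsilon k)^2 .$$

*(c) Suppose there are constants $C,n,\varepsilon$ such that the following holds for every $r>0$. Each problem on a finite sample space that has an estimator with error $r$ on one observation has an $(\varepsilon,1/(4n))$-private estimator with error $Cr$ on $n$ observations. Then $\mathrm{pad}(\Theta)<\infty$.*

**Remark 7.** The privacy hypotheses in the converses are close to the weakest possible. Publishing $T(D)$ with probability $\delta$ achieves $\beta+\delta=1$ in every space. Applying a one-observation estimator to a random row is $(0,1/n)$-private in every space.

Sections 5 to 8 treat one scale at a time. Section 9 assembles the two theorems.

## 5 The release algorithm

We first pass from finite subsets to the whole space.

**Lemma 8.** *Suppose $\Theta$ has $(2r,\Delta)$-bins. There is a random map $c$ from $\Theta$ to a fixed countable subset of $\Theta$ such that $d(x,c(x))\le\Delta+r/2$ for all $x$, and such that, for each $x$, the map $c$ is constant on $B(x,r)$ with probability at least $1/2$.*

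*Proof.* Let $Z=\{z_1,z_2,\dots\}$ be dense, and let $q(x)$ be the first point of $Z$ within $r/2$ of $x$. The equivalence relations on $Z$ whose classes have diameter at most $\Delta$ form a compact subset of $\{0,1\}^{Z\times Z}$. Take the random partition of $\{z_1,\dots,z_m\}$, extend it by singletons, and pass to a weak limit along a subsequence.

Fix $z\in Z$ and a finite set $W\subseteq Z\cap B(z,2r)$. The event that $W$ lies in the class of $z$ is both open and closed, so its limiting probability is at least $1/2$. Letting $W$ increase gives the same bound for all of $Z\cap B(z,2r)$.

Let $c(x)$ be the first point in the class of $q(x)$. Since $d(x,y)\le r$ implies $d(q(x),q(y))\le2r$, both claims follow. □

For a given map $c$, the testing query is:

> **Q**: What is the least number of rows whose replacement can alter $c(T(D))$?

Let $A_c(D)$ be the smaller of this number and $k_0+1$.

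**The algorithm $\mathcal B$**

- **Input:** $(D,T,r,\Delta,\varepsilon,\delta,\beta)$.
- **Algorithm**
  1. (Propose.) Draw $J=\lceil\log_2(3/\beta)\rceil$ independent maps $c_1,\dots,c_J$ from Lemma 8. Choose $c=c_j$ with probability proportional to $\exp(\varepsilon A_{c_j}(D)/4)$.
  2. (Test.) Draw $z\sim\mathrm{Lap}(2/\varepsilon)$. If $A_c(D)+z\le1+(2/\varepsilon)\ln(1/\delta)$, return $\perp$.
  3. (Release.) Otherwise return $c(T(D))$.

**Theorem 9.** *Suppose $\Theta$ has $(2r,\Delta)$-bins.*

*(a) The algorithm $\mathcal B$ is $(\varepsilon,\delta)$-differentially private.*

*(b) Any reply other than $\perp$ is within $\Delta+r/2$ of $T(D)$.*

*(c) If $D$ is $(k_0,r)$-stable, then $\mathcal B$ returns $\perp$ with probability at most $\beta$.*

*Proof.* (a) (Privacy.) Fix $c_1,\dots,c_J$ and adjacent databases $D,D'$. Consider one of the maps $c$.

If $c(T(D))=c(T(D'))$, then $|A_c(D)-A_c(D')|\le1$. The output of Steps 2 and 3 is the same function of the noisy count on both databases, so its probabilities differ by a factor of at most $e^{\varepsilon/2}$.

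Otherwise $A_c(D)=A_c(D')=1$. On both databases the output is then $\perp$ with probability $1-\delta/2$.

In either case Steps 2 and 3 satisfy the $(\varepsilon/2,\delta)$ inequality, and $A_c$ changes by at most one. The probability of each choice in Step 1 therefore changes by a factor of at most $e^{\varepsilon/2}$. Summing over the choices proves (a).

(b) (Accuracy.) This is part of Lemma 8.

(c) (Replying on stable data.) Except with probability $2^{-J}\le\beta/3$, some $c_j$ is constant on $B(T(D),r)$, and then $A_{c_j}(D)=k_0+1$. Except with a further probability $\beta/3$, the chosen map satisfies
$$A_c(D)\ge k_0+1-(4/\varepsilon)\ln(3J/\beta).$$
Except with a further probability $\beta/3$, we have $z>-(2/\varepsilon)\ln(3/\beta)$. Since $J\le3/\beta$, the definition of $k_0$ ensures that the test is then passed. □

In the statistical setting, robustness can be manufactured.

**Corollary 10.** *Suppose $\Theta$ has $(12r,\Delta)$-bins, $\varepsilon\le1$, and a problem has an estimator with error $r$ on $m$ observations. Then it has an $(\varepsilon,\delta)$-private estimator on $8k_0m$ observations that is within $\Delta+6r$ of $\theta(F)$ with probability at least $1-2\beta$.*

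*Proof.* Run the estimator on $8k_0$ disjoint blocks, drawing any coins it needs in advance. Let $T(D)$ be the first block estimate that has more than $4k_0$ of the block estimates within $2r$ of it. If there is none, let $T(D)$ be the first block estimate.

Call a block estimate good if it is within $r$ of $\theta(F)$. By Hoeffding's inequality, more than $5k_0$ are good, except with probability $e^{-k_0/4}\le\beta$. In that event more than $4k_0$ remain good after any $k_0$ rows are changed. Every good estimate then qualifies in the definition of $T$, and every qualifying estimate is within $2r$ of a good one.

Hence $T$ stays within $3r$ of $\theta(F)$, and $D$ is $(k_0,6r)$-stable. Apply Theorem 9 with $6r$ in place of $r$. □

## 6 From overlap to bins

This section does not involve privacy. It isolates the weak property that private algorithms will supply, and strengthens it to Definition 4.

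**Definition 11.** Let $V\subseteq\Theta$ be finite, and let $n\ge1$, $M\ge2$ and $0<\eta\le1$. An *$(n,M,\eta)$-overlap at scales $(r,R)$* assigns to each $x\in V^n$ a nonnegative vector $p_x$ on $V$, of total mass at most one and supported in $B(x_1,R)$, such that every $y\in V^M$ of diameter at most $r$ satisfies
$$\sum_{I<J}\ \sum_{v\in V}\min\{p_{y_I}(v),\,p_{y_J}(v)\}\ \ge\ \eta. \tag{1}$$
Here $I$ and $J$ range over $[M]^n$.

In words, any list of nearby points contains an earlier tuple and a later tuple that have some chance of producing the same answer.

**Theorem 12.** *Suppose $V$ has an $(n,M,\eta)$-overlap at scales $(r,R)$. Put*
$$\eta_0=\eta M^{-2n},\qquad t=\lceil2048\ln(1/\eta_0)\rceil,\qquad\rho=\frac{r}{Mt}.$$
*Then $V$ has $(\rho,\,2R+4r)$-cuts.*

The important feature is that $\rho$ does not depend on $V$.

Let $E$ be the set of unordered pairs of distinct points of $V$ at distance at most $\rho$. Given weights $w\ge0$ on $E$, let $\deg(x)$ be the weighted degree, let $\mathrm{vol}(S)=\sum_{x\in S}\deg(x)$, and let $w(\partial S)$ be the weight of the edges leaving $S$.

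**Lemma 13.** *Under the hypotheses of Theorem 12, for every nonzero $w\ge0$ there is a nonempty set $S$ of vertices of positive degree such that $\mathrm{diam}(S)\le2R+4r$ and $w(\partial S)\le\mathrm{vol}(S)/16$.*

*Proof.* On the vertices of positive degree, let $Q$ be the lazy random walk: it stays put with probability $1/2$, and otherwise follows an edge chosen in proportion to $w$. Its stationary law is $\pi=\deg/\mathrm{vol}(V)$. The operator $Q$ is self-adjoint on $L^2(\pi)$, with spectrum in $[0,1]$. Norms and inner products below are those of $L^2(\pi)$.

*A localized function that survives $t$ steps.* Let $Y=(Y_1,\dots,Y_M)$ be a stationary Markov chain with transition matrix $Q^t$. Its diameter is at most $Mt\rho=r$. Take expectations in (1) and use $\min\{a,b\}\le\sqrt{ab}$. There are at most $M^{2n}$ pairs, so some fixed pair $I<J$ satisfies
$$\sum_v \mathbf E\sqrt{p_{Y_I}(v)\,p_{Y_J}(v)}\ \ge\ \eta_0 .$$
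Let $a=\max I$, and define
$$f_v(x)=\mathbf E\big[\sqrt{p_{Y_I}(v)}\,\big|\,Y_a=x\big],\qquad g_v(x)=\mathbf E\big[\sqrt{p_{Y_J}(v)}\,\big|\,Y_{a+1}=x\big].$$
Every index of $J$ is at least $a+1$. The Markov property therefore gives
$$\sum_v\langle f_v,Q^tg_v\rangle\ge\eta_0 .$$
By Jensen's inequality, $\sum_v\|f_v\|^2\le1$ and $\sum_v\|g_v\|^2\le1$. By Cauchy–Schwarz, $\sum_v\|Q^tg_v\|^2\ge\eta_0^2$. So there is a $v$ with
$$g_v\ne0\qquad\text{and}\qquad\|Q^tg_v\|\ge\eta_0\|g_v\| .$$
If $g_v(x)\neq0$, then $x$ lies on a trajectory that also contains a point within $R$ of $v$. Thus $g_v$ is supported in $B(v,R+r)$.

*A localized function of small energy.* For some $0\le j<t$, the nonzero function $h=Q^jg_v$ satisfies $\|Qh\|\ge\eta_0^{1/t}\|h\|$. It is supported in $B(v,R+2r)$, since $t\rho\le r$. As the spectrum of $Q$ lies in $[0,1]$,
$$\|h\|^2-\langle h,Qh\rangle\le\|h\|^2-\|Qh\|^2\le\frac{2\ln(1/\eta_0)}{t}\|h\|^2\le\frac{\|h\|^2}{1024}.$$
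With $N=\sum_x\deg(x)h(x)^2$, this says that
$$\sum_{\{x,y\}\in E}w_{xy}\,(h(x)-h(y))^2\le N/512 .$$

*A level set.* We also have $\sum_E w_{xy}(h(x)+h(y))^2\le2N$. Cauchy–Schwarz gives
$$\sum_{\{x,y\}\in E}w_{xy}\,|h(x)^2-h(y)^2|\le N/16 .$$
Let $S_u=\{x:h(x)^2>u\}$. The left side equals $\int_0^\infty w(\partial S_u)\,du$, and $N=\int_0^\infty\mathrm{vol}(S_u)\,du$. Hence some nonempty $S_u$ satisfies the required inequality. It is contained in $B(v,R+2r)$. □

*Proof of Theorem 12.* Fix weights $w$. Make the set $S$ of Lemma 13 a bin, delete all edges that meet it, and repeat with the remaining weights. When no weight remains, make each remaining point a bin.

An edge that is cut belongs to $\partial S$ at the step at which it is deleted. At each step $\mathrm{vol}(S)$ is at most twice the weight deleted. So the partition cuts at most $1/8$ of the total weight.

This holds for every $w$. By the minimax theorem for finite games, some distribution on partitions with diameters at most $2R+4r$ cuts each edge with probability at most $1/8$. □

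We will use the simplest case twice.

**Corollary 14.** *Let $V$ be finite, and let $(\xi_x)_{x\in V}$ be distributions on $\Theta\cup\{\perp\}$ with $\xi_x(B(x,R))\ge1-\beta$. Suppose that $\xi_x(S)\le e^\varepsilon\xi_y(S)+\delta$ for all $S$ whenever $d(x,y)\le r$. If $e^{-\varepsilon}(1-\beta-\delta)\ge\eta>0$, then $V$ has $(\kappa(\eta)r,\ 4R+6r)$-cuts, where $\kappa(\eta)>0$ depends only on $\eta$.*

*Proof.* Round to $V$, and let $p_x$ be the restriction of the rounded $\xi_x$ to $B(x,2R+r)$. Suppose $d(x,y)\le r$. On $B(x,2R)$ the vectors $p_x$ and $p_y$ agree with the rounded distributions, so
$$\sum_v\min\{p_x(v),p_y(v)\}\ \ge\ e^{-\varepsilon}\!\!\sum_{v\in B(x,2R)}\!\!\min\{p_x(v),e^\varepsilon p_y(v)\}\ \ge\ e^{-\varepsilon}(1-\beta-\delta).$$
This is a $(1,2,\eta)$-overlap at scales $(r,2R+r)$. Apply Theorem 12. □

Cuts are not yet enough for the query **Q**, which looks for the worst nearby point after the partition has been drawn. The next lemma closes this gap.

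**Lemma 15.** *If $\Theta$ has $(\rho_1,\Delta)$-cuts and $(\rho_2,\rho_1)$-cuts, then it has $(\rho_2,\Delta+2\rho_1)$-bins. In particular:*

*(a) If for every $\Delta>0$ the space has $(\rho,\Delta)$-cuts for some $\rho>0$, then it is binnable.*

*(b) If $\sigma\ge1$ and the space has $(\rho,\sigma\rho)$-cuts for every $\rho>0$, then $\mathrm{pad}(\Theta)\le3\sigma^2$.*

*Proof.* Fix a finite ordered set $V$. Let $\xi_x$ be the law of the first point in the bin of $x$ under the finer partition. Then $\xi_x$ is supported in $B(x,\rho_1)$, and $\mathrm{TV}(\xi_x,\xi_y)\le1/8$ whenever $d(x,y)\le\rho_2$. These measures are not random.

Now draw the coarser partition, and replace each of its bins $U$ by
$$U^*=\{y\in V:\ \xi_y(U)>1/2\}.$$
The sets $U^*$ are disjoint and have diameter at most $\Delta+2\rho_1$. Make each leftover point a bin.

Let $U_x$ be the coarse bin that contains $x$. Each point in the support of $\xi_x$ lies outside $U_x$ with probability at most $1/8$. By Markov's inequality, $\xi_x(U_x)\ge3/4$ with probability at least $1/2$. In that event *every* $y$ within $\rho_2$ of $x$ has $\xi_y(U_x)\ge5/8$, and so lies in $U_x^*$.

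For (a), use cuts of diameter $\Delta/3$ with $\rho_1\le\Delta/3$, and then cuts of diameter $\rho_1$. For (b), take $\rho_1=\sigma\rho_2$ and $\Delta=\sigma^2\rho_2$. □

## 7 Robust statistics on binary rows

To apply Corollary 14 we need a mechanism whose output depends on the database only through the value of the statistic. We build a statistic for which averaging produces such a mechanism without harming privacy.

**Theorem 16.** *Let $k,L\ge1$ be integers and let $\rho>0$. Suppose every binary statistic has an $(\varepsilon,\delta)$-private $(k,\,2k\rho/L,\,R,\,\beta)$-release, and that*
$$e^{-L\varepsilon}\big(1-\beta-Le^{(L-1)\varepsilon}\delta\big)\ge\eta>0 .$$
*Then $\Theta$ has $(\kappa(\eta)\rho,\ 4R+6\rho)$-cuts.*

*Proof.* Let $V\subseteq\Theta$ be finite, with at least two points. Form a graph $G$ by joining each pair of distinct points $x,y\in V$ by a separate path of $L\lceil d(x,y)/\rho\rceil$ edges. By the triangle inequality, the graph distance satisfies $d_G(x,y)\ge L\,d(x,y)/\rho$ on $V$.

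Give the database one binary row for each edge of $G$, so that a database is a set of edges. Fix $o\in V$. For $x\in V$, let $\mathcal C_x$ be the family of edge sets whose set of odd-degree vertices is the symmetric difference $\{o\}\triangle\{x\}$. These families are nonempty and disjoint.

If $D\in\mathcal C_x$ and $D'\in\mathcal C_y$ with $x\ne y$, then the odd-degree vertices of $D\triangle D'$ are exactly $x$ and $y$. So $D\triangle D'$ contains a path from $x$ to $y$, and
$$|D\triangle D'|\ge d_G(x,y). \tag{2}$$

Let $T(D)$ be a point $x$ for which $\mathcal C_x$ is nearest to $D$ in Hamming distance. If $D\in\mathcal C_x$, then $T(D)=x$. If $D'$ is within $k$ rows of this $D$ and $T(D')=y$, then $\mathcal C_y$ is within $2k$ rows of $D$. By (2), $d(x,y)\le2k\rho/L$. Thus every member of every $\mathcal C_x$ is $(k,2k\rho/L)$-stable.

Let $\xi_x$ be the output law of the assumed release of $T$ on a uniformly random member of $\mathcal C_x$. Then $\xi_x(B(x,R))\ge1-\beta$. If $0<d(x,y)\le\rho$, flipping the $L$ edges of the path that joins $x$ to $y$ is a bijection from $\mathcal C_x$ to $\mathcal C_y$. Applying Definition 1 $L$ times and averaging gives
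$$\xi_x(S)\le e^{L\varepsilon}\xi_y(S)+Le^{(L-1)\varepsilon}\delta .$$
Corollary 14 completes the proof. □

## 8 The statistical setting

The databases of Section 7 are far from i.i.d. samples, and one might hope that independent data need less of the space. We show that they do not.

For a finite $V\subseteq\Theta$, define the problem $\mathcal F(V,r,M)$ as follows. Its sample space is $V$. Its members are the empirical distributions of lists of at most $M$ points of $V$, with repetitions allowed, that have diameter at most $r$. The parameter $\theta(F)$ is a fixed point in the support of $F$. The family is finite, and a single observation is an estimator with error $r$.

**Theorem 17.** *For all $n\ge1$ and $\varepsilon<\infty$ there are $M=M(n,\varepsilon)$ and $\kappa'=\kappa'(n,\varepsilon)>0$ with the following property. If $\mathcal F(V,r,M)$ has an $(\varepsilon,1/(4n))$-private estimator with error $R$ on $n$ observations, then $V$ has $(\kappa'r,\ 4R+6r)$-cuts.*

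The idea is to feed the estimator points taken from an ordered list. If its answers on early and late parts of the list never overlapped, an answer would reveal a position lying among the positions of the data. The next lemma says that a private algorithm cannot do this.

**Lemma 18.** *For all $n\ge1$ and $\varepsilon<\infty$ there is an $M\ge2$ such that the following holds. For every $(\varepsilon,1/(4n))$-private $\mathcal A:[M]^n\to[M]\cup\{\perp\}$ there is a nonempty $S\subseteq[M]$ such that, for $I$ uniform on $S^n$,*
$$P\big(\min I\le\mathcal A(I)\le\max I\big)\le5/8 .$$

*Proof.* Put $u=2n+1$, $\gamma=e^{-\varepsilon}/(64n)$ and $L=\lceil1/\gamma\rceil$. For an increasing tuple $z\in[M]^u$, a pattern $J\in[u]^n$ and $1\le a<u$, let
$$\phi(z,J,a)=P\big(z_a<\mathcal A(z_J)\le z_{a+1}\big).$$
Color $z$ by the list of all the integers $\lfloor\phi(z,J,a)/\gamma\rfloor$. The number of colors is bounded in terms of $n$ and $\varepsilon$. By Ramsey's theorem, if $M$ is large enough, there is a set $H\subseteq[M]$ of odd size at least $\max\{u+2L,\,16n^2+1\}$ all of whose increasing $u$-tuples have the same color. For fixed $J$ and $a$, the value of $\phi$ varies by less than $\gamma$ over tuples from $H$.

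Suppose first that neither $a$ nor $a+1$ occurs in $J$. Choose $L$ tuples from $H$ that agree outside positions $a,a+1$ and whose intervals $(z_a,z_{a+1}]$ are disjoint. They all give the same input $z_J$, so one of them has $\phi\le1/L\le\gamma$. Hence $\phi(z,J,a)\le2\gamma$ for every $z$ from $H$.

Now let $J$ be a permutation of $(2,4,\dots,2n)$. For each $a$, exactly one entry of $J$ belongs to $\{a,a+1\}$. Replacing that entry by an index outside $\{a,a+1\}$ changes one row and leads to the previous case. So $\phi(z,J,a)\le2\gamma e^\varepsilon+1/(4n)$. Summing over the $2n$ values of $a$,
$$P\big(z_1<\mathcal A(z_J)\le z_u\big)\le\tfrac1{16}+\tfrac12. \tag{3}$$

Let $S$ consist of the elements of even rank in $H$. Since $|S|\ge8n^2$, the entries of $I$ are distinct except with probability at most $1/16$. When they are distinct we can interleave them with elements of odd rank, and so write $I=z_J$ with $z$ and $J$ as in (3). Then $[\min I,\max I]\subseteq(z_1,z_u]$. The total probability is at most $1/16+9/16=5/8$. □

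*Proof of Theorem 17.* Take $M$ from Lemma 18, and let $\mathcal K$ be the private estimator, rounded to $V$. For $x\in V^n$ put
$$p_x(v)=P(\mathcal K(x)=v)\cdot1\{d(v,x_1)\le2R+r\}.$$
We claim that this is an $(n,M,1/8)$-overlap at scales $(r,2R+r)$. Theorem 12 then gives the result.

Fix $y\in V^M$ of diameter at most $r$, and let
$$\tau(v)=\max_{I<J}\ \min\{p_{y_I}(v),p_{y_J}(v)\}.$$
For a fixed $v$, consider the intervals $[\min I,\max I]$ of those $I$ with $p_{y_I}(v)>\tau(v)$. By the definition of $\tau$, no two of them are disjoint. They therefore have a common point $\ell(v)\in[M]$. If there are no such $I$, choose $\ell(v)$ arbitrarily. Put $\ell(\perp)=\perp$.

The map $\ell$ depends on $y$ but not on $I$. So $\mathcal A(I)=\ell(\mathcal K(y_I))$ is $(\varepsilon,1/(4n))$-private. For every $I$,
$$P\big(\min I\le\mathcal A(I)\le\max I\big)\ \ge\sum_{v:\ p_{y_I}(v)>\tau(v)}p_{y_I}(v)\ \ge\ \sum_vp_{y_I}(v)-\sum_v\tau(v). \tag{4}$$

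Let $S$ be the set given by Lemma 18, and draw $I$ uniformly from $S^n$. Then $y_I$ is an i.i.d. sample from a member $F$ of $\mathcal F(V,r,M)$. With probability at least $3/4$, the output $\mathcal K(y_I)$ is within $2R$ of $\theta(F)$, and hence within $2R+r$ of the first row. So the expectation of $\sum_vp_{y_I}(v)$ is at least $3/4$.

Averaging (4) gives $\sum_v\tau(v)\ge3/4-5/8=1/8$, which implies (1). □

## 9 Proof of the characterization

*Proof of Theorem 5.*

**(a) ⇒ (b).** Choose $r\le R$ such that $\Theta$ has $(2r,R/2)$-bins, and apply Theorem 9.

**(b) ⇒ (c).** Take $\varepsilon=1$ and $\beta=\delta=1/4$.

**(c) ⇒ (a).** Given $\Delta$, apply (c) with $R=\Delta/10$. Use Theorem 16 with $L=1$ and $\rho=\min\{R,\,r/(2k)\}$. This gives cuts of diameter at most $\Delta$, and Lemma 15(a) applies.

**(a) ⇒ (d).** Choose $r\le\alpha/12$ such that $\Theta$ has $(12r,\alpha/2)$-bins. Choose $m$ such that some estimator on $m$ observations has error $r$. Apply Corollary 10.

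**(d) ⇒ (e).** Take $\varepsilon=1$ and $\beta=1/8$. The sample size $n=8k_0m$ is logarithmic in $1/\delta$, so $\delta\le1/(4n)$ for all small $\delta$.

**(e) ⇒ (a).** Suppose $\Theta$ is not binnable. By Lemma 15(a), there is a $\Delta$ such that $\Theta$ has $(\rho,\Delta)$-cuts for no $\rho>0$. Put $R=\Delta/10$.

Enumerate all pairs of positive integers as $(n_j,\varepsilon_j)$, $j\ge1$, and let $r_j=R/j$. Choose a finite $V_j\subseteq\Theta$ that does not have $(\kappa'(n_j,\varepsilon_j)\,r_j,\ \Delta)$-cuts. Since $4R+6r_j\le\Delta$, Theorem 17 shows that
$$\mathcal F_j=\mathcal F\big(V_j,\,r_j,\,M(n_j,\varepsilon_j)\big)$$
has no $(\varepsilon_j,1/(4n_j))$-private estimator with error $R$ on $n_j$ observations.

Attach the label $j$ to every observation from $\mathcal F_j$, and let $\mathcal F$ be the union of the labelled families. Its sample space is countable.

The problem $\mathcal F$ is solvable. Given $\alpha$, read $j$ from the first observation. If $r_j\le\alpha$, output the observed point. Otherwise $F$ is one of finitely many distributions on a finite set, and a sample whose size depends only on $\alpha$ identifies it with probability at least $3/4$.

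Suppose some $(\varepsilon,1/(4n))$-private estimator on $n$ observations had error $R$ for $\mathcal F$. Choose $j$ with $n_j=n$ and $\varepsilon_j\ge\varepsilon$. Restricting the estimator to rows labelled $j$ gives a contradiction. So (e) fails.

**(a) ⇒ (f).** For each $j\ge1$, Lemma 8 gives $\rho_j>0$ and a random map $c_j$ that moves points by at most $2^{-j}$ and is constant on any given ball of radius $\rho_j$ with probability at least $1/2$. Put
$$h_j(x)=\min\big\{1,\ \mathrm{dist}\big(x,\{y:c_j(y)\ne c_j(x)\}\big)/\rho_j\big\}.$$
To sample from $F_\theta$, draw $j$ with probability $2^{-j}$ and draw a fresh $c_j$. Report $(j,c_j(\theta))$ with probability $h_j(\theta)$, and a blank otherwise.

Condition on $j$ and $c_j$. If $c_j(x)=c_j(y)$, then $|h_j(x)-h_j(y)|\le d(x,y)/\rho_j$. If not, both $h_j(x)$ and $h_j(y)$ are at most $d(x,y)/\rho_j$. Hence
$$\mathrm{TV}(F_x,F_y)\le\sum_j2^{-j}\min\{1,\,d(x,y)/\rho_j\},$$
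which tends to zero with $d(x,y)$. Each observation is a report with label $j$ with probability at least $2^{-j-1}$, and such a report locates $\theta$ within $2^{-j}$. So the problem is solvable.

**(f) ⇒ (a).** Given $\Delta$, take an estimator with error $R=\Delta/10$ on $m$ observations, and let $\xi_x$ be its law under $F_x$. Choose $r\le R$ such that $d(x,y)\le r$ implies $\mathrm{TV}(F_x,F_y)\le1/(4m)$. For such pairs $\mathrm{TV}(\xi_x,\xi_y)\le1/4$. Apply Corollary 14 with $\varepsilon=0$ and $\beta=\delta=1/4$, and then Lemma 15(a). □

*Proof of Theorem 6.* (a) The space has $(\rho,\frac54\mathrm{pad}(\Theta)\rho)$-bins for every $\rho$, and $\mathrm{pad}(\Theta)\ge1$. Apply Theorem 9 and Corollary 10.

(b) Theorem 16 with $L=1$ and $\eta=e^{-\varepsilon}(1-\beta-\delta)$ gives $(\kappa(\eta)\rho,\,(8Ck+6)\rho)$-cuts for every $\rho$. By Lemma 15(b), the padding constant is finite.

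For the quantitative bound take $L=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. Then
$$e^{-L\varepsilon}\big(1-\beta-Le^{(L-1)\varepsilon}\delta\big)\ge e^{-1}\big(\tfrac12-\tfrac e{10}\big)>0.08,$$
and $R=2Ck\rho/L\le4C\varepsilon k\rho$. So there are $(\kappa(0.08)\rho,\,(16C\varepsilon k+6)\rho)$-cuts for every $\rho$. Apply Lemma 15(b).

(c) Apply the hypothesis to the problems $\mathcal F(V,r,M(n,\varepsilon))$. Theorem 17 gives $(\kappa'r,\,(4C+6)r)$-cuts for every $r$, and Lemma 15(b) applies. □

## 10 Examples

**Example 19 (Learnable classes of distributions).** Let $\Theta$ be a class of distributions that is separable and learnable in total variation. Condition (f) of Theorem 5 holds with $F_\theta=\theta$. So the class is privately learnable, as shown in [1]. Condition (d) does not require the data to be drawn from $\theta$. Any uniformly consistent method of recovering a member of the class from censored, noisy or otherwise indirect i.i.d. observations can also be made private.

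**Example 20 (Spaces with finite padding constant).** Spaces of finite Nagata dimension have finite padding constant [26]. They include doubling spaces, metric trees and homogeneous Hadamard manifolds [22], such as the positive definite matrices of a given size with the affine-invariant metric. The padding constant is also uniformly bounded for graph metrics that exclude a fixed minor [21, 23]. Theorem 6(a) applies to all of these with no bound on the range.

**Example 21 (Normed spaces).** A $p$-dimensional normed space has padding constant of order $p$ [25]. By scaling, a normed space is therefore binnable exactly when it is finite-dimensional.

In $\ell_\infty^p$ we may run $\mathcal B$ on each coordinate and use advanced composition [15]. For $\varepsilon\le1$ and $\beta=1/2$ this gives $C=O(1)$ and $\varepsilon k=O(\sqrt{p\log(1/\delta)}\,\log(p/\delta))$. Hence the exponent 2 in Theorem 6(b) cannot be lowered.

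**Example 22 (The shifts must be random).** Let $\Theta$ be the disjoint union of the cubes $[0,1]^m$, $m\ge1$. Points of different cubes are at distance 1. Within the $m$th cube,
$$d(x,y)=\|x-y\|_\infty^{a_m},\qquad a_m=1/\log_2(4m).$$
For $\rho\ge1/2$ use a single bin. For $\rho<1/2$, cut the $m$th cube by a uniformly shifted grid of side $4m\rho^{1/a_m}$. A ball of radius $\rho$ is cut with probability at most $1/2$, and each cell has diameter at most $2\rho$. So $\mathrm{pad}(\Theta)\le2$.

Now suppose that $J$ fixed partitions, with bins of diameter less than 1, place every point in the interior of some bin. The interiors form an open cover of $[0,1]^m$ of multiplicity at most $J$, and none of them meets two opposite faces. Lebesgue's covering theorem gives $J\ge m+1$. This holds for every $m$, so no finite list of fixed discretizations suffices.

**Example 23 (A range can be indispensable).** Let $G_j$ be a finite connected 4-regular graph of girth greater than $4j$ [16]. Let $\Theta$ be the disjoint union of their vertex sets, with distance $\min\{d_{G_j}/j,\,2\}$ inside $G_j$ and distance 2 between different graphs.

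Every ball of radius 1 is a tree metric. So a parameter that is known in advance to within 1 can be estimated privately with a constant loss in accuracy.

However, a bin of diameter at most 1 induces a forest. If $G_j$ has $N$ vertices, a partition into such bins leaves fewer than $N$ edges uncut. If half the vertices were well covered at a radius $\rho\ge1/j$, at least $N$ edges would be uncut. Thus $\Theta$ has $(\rho,1)$-bins for no $\rho>0$. By Theorem 5, some solvable problem in $\Theta$ cannot be solved privately.

## 11 Conclusions and Open Problems

Among separable metric spaces, those in which all robust estimators can be made private are the same as those in which all estimable parameters are privately estimable. They are the spaces in which the shifted bins of Dwork and Lei can be drawn at random, and a single test then suffices.

The theorems concern all problems in a space at once. A particular problem in a space that is not binnable may still be privately solvable. We have also assumed that the stability radius $r$ is proposed in advance, and we make no claim about the time needed to draw the bins or to answer **Q**.

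Two quantitative questions remain. First, Theorem 6 locates the best value of $C\varepsilon k$ between about $\sqrt{\mathrm{pad}(\Theta)}$ and $\mathrm{pad}(\Theta)$. Is there a geometric quantity that determines it up to logarithmic factors? Second, the bound behind Theorem 6(c) comes from Ramsey's theorem and is enormous. For which classes of spaces can it be made polynomial?
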